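# Learning Mixed Equilibria under Independent Payoff Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which mixed equilibria of bimatrix games are locally stable, under the dynamics of stochastic fictitious play, for some distribution of small i.i.d. payoff shocks. For almost every game we reduce the question to a finite dimensional condition on payoffs. A single distribution, which depends on the game but is arbitrarily close to the logit one in total variation, stabilises all equilibria that meet this condition. Index +1 is necessary, and for each support size $k\ge3$ it is insufficient on an open set of games. Our main result is that it is asymptotically sufficient. With independent Gaussian payoffs, an equilibrium with support size $k$ is stable for some i.i.d. shocks with probability $\frac12-O(k^{-1/5})$. For distributions fixed in advance the probability is at most $2^{1-k}$.

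Journal of Economic Literature classification numbers: C72, D83.

Keywords: Stochastic Fictitious Play, Purification, Mixed Strategy Equilibria, Index, Random Games.

## 1 Introduction

Harsanyi (1973a) showed that a mixed equilibrium can be read as the outcome of small private shocks to payoffs. Stochastic fictitious play (Fudenberg and Kreps, 1993) turns this reading into a model of learning. In generic 2×2 games, whether an equilibrium is learnt does not depend on how the shocks are distributed. In larger games it does, and one may ask which equilibria are stable for all perturbations and which for some.

Hofbauer and Hopkins (2005) answered the first question for perturbations that take the form of a control cost: an isolated interior equilibrium passes the test only in a rescaled zero sum game. Ellison and Fudenberg (2000) studied the second for 3×3 games, and found by simulation that a sizeable share pass. What happens with more strategies, and so how typical instability is, was left open.

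This paper treats the second question for bimatrix games of any size, with shocks that are independent and identically distributed across strategies. Stability always means local stability for small noise. There are three results.

First, for almost every game, a mixed equilibrium is stable for some shock distribution if and only if a certain matrix product can be given distinct negative eigenvalues by the choice of two graph Laplacians (Theorem 3.2). One distribution, common to both players and arbitrarily close in total variation to that of the logit model, stabilises all such equilibria at once.

Second, and this is the main result, in large random games the condition reduces to the index. Let all payoffs be independent standard normal variables, and consider an equilibrium in which each player uses $k$ strategies. With probability one half it has index −1 and no shock distribution makes it stable. Otherwise, apart from an event of probability $O(k^{-1/5})$, it is stable for one distribution near the logit and unstable for another (Theorem 4.4). The share of equilibria that can be stabilised therefore tends to one half.

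Third, the distribution has to be fitted to the game. In the same random games, distributions fixed in advance give stability with probability at most $2^{1-k}$ (Proposition 4.5).

The difficulty in the main result is that shocks give far less freedom than control costs. A control cost can produce any positive definite matrix in the linearised dynamics, whereas shocks produce only Laplacians. For every $k\ge3$ there are open sets of games in which this restriction rules out an equilibrium of index +1 (Section 5).

We get around it by building up the game one degree of freedom at a time, so that every intermediate game has index +1. A given order of construction succeeds with probability only $2^{1-k}$, and different orders are dependent. A second moment argument shows that, when the index allows it, some order nearly always succeeds.

## 2 Learning with Payoff Shocks

Player 1 has $n$ strategies and the $n\times m$ payoff matrix $A$. Player 2 has $m$ strategies and the $m\times n$ payoff matrix $B$. We write $\mathbb R^k_0$ for the vectors in $\mathbb R^k$ whose coordinates sum to zero.

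A *shock density* is a strictly positive, bounded probability density $f$ on $\mathbb R$, with distribution function $F$. A player who expects payoffs $u$, adds to them i.i.d. shocks $\rho_i$ with density $f$, and maximises, chooses strategy $i$ with probability

$$C_{f,i}(u)=\int f(t-u_i)\prod_{l\ne i}F(t-u_l)\,dt. \tag{1}$$

The Gumbel density $g(t)=\exp(-t-e^{-t})$, with distribution function $G$, gives the logit rule. If the players have densities $f_1,f_2$ and shocks are scaled by $\varepsilon>0$, the perturbed best response dynamics are

$$\dot x=C_{f_1}(Ay/\varepsilon)-x,\qquad \dot y=C_{f_2}(Bx/\varepsilon)-y. \tag{2}$$

These are the mean dynamics of stochastic fictitious play (Benaïm and Hirsch, 1999).

A *link* is a vector $e_i-e_j$ with $i\ne j$. A *Laplacian* is a matrix $\sum_{i<j}w_{ij}(e_i-e_j)(e_i-e_j)^T$ with weights $w_{ij}\ge0$. Differentiating (1) shows that $DC_f(u)$ is the Laplacian with weights

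$$w_{ij}(u)=\int f(t-u_i)f(t-u_j)\prod_{l\ne i,j}F(t-u_l)\,dt. \tag{3}$$

These weights are positive and continuous in $u$. Every strictly positive probability vector $x$ equals $C_f(u)$ for some $u$, unique up to an additive constant (Hofbauer and Sandholm, 2002). We write $L_f(x)=DC_f(u)$.

Let $E=(x^*,y^*)$ be a Nash equilibrium whose two supports have the same size $k$. Put $d=k-1$ and $V=\mathbb R_0^k$. Restrict the game to the supports, and define forms $a,b$ and operators $\hat A,\hat B$ on $V$ by

$$a(\xi,\eta)=\xi\cdot A\eta=\xi\cdot\hat A\eta,\qquad b(\xi,\eta)=\eta\cdot B\xi=\eta\cdot\hat B\xi .$$

The equilibrium is *regular* if $\hat A$ and $\hat B$ are invertible and every unused strategy earns strictly less than the equilibrium payoff. In almost every game all equilibria are of this form (Harsanyi, 1973b). We call $E$ *mixed* if $k\ge2$. Its *index* (Shapley, 1974) is the sign of $(-1)^d\det\hat A\det\hat B$.

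For small $\varepsilon$, (2) has rest points close to any regular equilibrium, since the index is not zero. We call $E$ *stable* under $(f_1,f_2)$ if, for all small $\varepsilon$, at every rest point sufficiently close to $E$ all eigenvalues of the Jacobian have negative real part. We call it *unstable* if at every such rest point some eigenvalue has positive real part.

For Laplacians $L_1,L_2$ of order $k$, let

$$M(L_1,L_2)=L_1\hat AL_2\hat B:V\to V.$$

For completely mixed equilibria the next lemma is the linearisation in Hofbauer and Hopkins (2005, Section 4). For the others, its proof verifies a version of their Assumption A.

**Lemma 2.1** *Let $E$ be a regular mixed equilibrium and let $M=M(L_{f_1}(x^*),L_{f_2}(y^*))$, with $x^*,y^*$ restricted to their supports.*

*(i) If $M$ has an eigenvalue outside $(-\infty,0]$, then $E$ is unstable.*

*(ii) If $M$ has $d$ distinct negative eigenvalues and $f_1,f_2$ have finite means, then $E$ is stable.*

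**Proof:** Take any sequence of rest points $(x,y)\to E$ with $\varepsilon\to0$. Let $K$ be the support of $x^*$, and shift $u=Ay/\varepsilon$ so that $\max_{i\in K}u_i=0$.

For $j\notin K$, regularity gives $u_j\le-c/\varepsilon$ for some $c>0$. For $i\in K$, $u_i$ stays bounded, since otherwise $x_i$ would tend to zero along a subsequence. Every limit point of $(u_i)_{i\in K}$ gives the choice probabilities $x^*$ on $K$. Hence the weights (3) within $K$ converge to those of $L_{f_1}(x^*)$.

If $j\notin K$ and $i\ne j$, choose $l\in K\setminus\{i\}$. Then

$$w_{ij}(u)\le\|f_1\|_\infty\Pr(\rho_j-\rho_l>u_l-u_j).$$

This tends to zero, and it is $o(\varepsilon)$ if $f_1$ has a finite mean. The same holds for player 2.

Let $Q_1,Q_2$ be the Laplacians that keep only the weights within the supports. On $\mathbb R^n_0\times\mathbb R^m_0$ the Jacobian of (2) is

$$\frac1\varepsilon(H_\varepsilon+R_\varepsilon)-\mathrm{Id},\qquad H_\varepsilon=\begin{pmatrix}0&Q_1A\\Q_2B&0\end{pmatrix},$$

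where $R_\varepsilon=o(1)$, and $R_\varepsilon=o(\varepsilon)$ in case (ii). The range of $H_\varepsilon$ lies in $V\times V$. The nonzero eigenvalues of its limit are the square roots, with both signs, of the eigenvalues of $M$. In case (i) one of them has positive real part, and instability follows.

In case (ii), having distinct negative eigenvalues is an open property of real matrices. So for small $\varepsilon$, $H_\varepsilon$ has $2d$ simple, nonzero, purely imaginary eigenvalues on $V\times V$, and its kernel is a complement of that space. The same is true of its limit, so $H_\varepsilon$ is diagonalisable with bounded condition number. By the Bauer–Fike theorem, all eigenvalues of the Jacobian have real part $-1+o(1)$. QED

## 3 Equilibria That Can Be Stabilised

An i.i.d. model is described by a single function of one variable, and might seem to produce only very special Laplacians. In fact it produces all of them, up to scale and approximation, and at many points simultaneously.

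**Lemma 3.1** *Let $x^1,\dots,x^q$ be strictly positive probability vectors, each of length at least two, such that the ratios $x^s_i/x^s_j$, over all $s$ and all $i\ne j$, are distinct. Let $L^1,\dots,L^q$ be Laplacians of the corresponding orders. Then there are smooth shock densities $f_\theta$ with finite mean such that, as $\theta\to0$,*

$$\int|f_\theta-g|\to0\qquad\text{and}\qquad\theta L_{f_\theta}(x^s)\to L^s\quad\text{for every }s.$$

**Proof:** For $z=(z^s)$ near $x=(x^s)$ put $u^s_i=\log z^s_i$, so that $C_g(u^s)=z^s$. Choose a closed ball $D$ around $x$, in the product of the open simplices, on which the differences $u^s_i-u^s_j$ ($i\ne j$) stay a fixed distance apart from one another.

For each triple $e=(s,i,j)$ with $i<j$ choose a number $t_e$, so that any two of these differ by more than $1+4\max_{D,s,i}|u^s_i|$. Let $\psi$ be a smooth density supported in $[-1,1]$, let $h=\theta^3$, and let $\psi_h(t)=\psi(t/h)/h$. Define $c_e\ge0$ by requiring that

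$$c_e^2\Big(\int\psi^2\Big)\prod_{l\ne i,j}G(t_e-\log x^s_l)$$

be the weight of $L^s$ on the pair $ij$. We add two narrow peaks to $g$ for each $e$:

$$f_z(t)=\Big(1-2\theta\sum_ec_e\Big)g(t)+\theta\sum_ec_e\big[\psi_h(t-t_e+u^s_i)+\psi_h(t-t_e+u^s_j)\big].$$

The peaks change the choice probabilities, so their positions must be chosen consistently. The map $\Phi(z)=(C_{f_z}(u^s))_s$ is continuous. Since $\int|f_z-g|=O(\theta)$, we have $\Phi(z)-z=O(\theta)$ uniformly on $D$. For small $\theta$ the map $z\mapsto x+z-\Phi(z)$ therefore sends $D$ to itself, and by Brouwer's theorem it has a fixed point $z_\theta$. Then $\Phi(z_\theta)=x$ and $z_\theta\to x$. Let $f_\theta=f_{z_\theta}$.

Now evaluate (3) at $u^s$ for the pair in $e=(s,i,j)$. Terms involving $g$ contribute $O(1)$. A product of two peaks vanishes unless the distance between them is within $2h$ of $|u^s_i-u^s_j|$. By the choice of $D$ and of the $t_e$, for small $\theta$ this happens only for the two peaks belonging to $e$, and these are exactly aligned at $t=t_e$. The distribution function of $f_\theta$ converges uniformly to $G$. Hence

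$$w_{ij}(u^s)=\frac{\theta^2c_e^2}{h}\Big(\int\psi^2\Big)\Big(\prod_{l\ne i,j}G(t_e-\log x_l^s)+o(1)\Big)+O(1).$$

Multiplying by $\theta$ gives the result. QED

Say that a regular mixed equilibrium satisfies *condition (L)* if $M(L_1,L_2)$ has $d$ distinct negative eigenvalues for some Laplacians $L_1,L_2$. Taking determinants shows that (L) implies index +1.

Say that it has a *coordination pair* if $a(\xi,\eta)b(\xi,\eta)>0$ for some links $\xi,\eta$. This means that some 2×2 subgame within the supports is a rescaled partnership game.

**Theorem 3.2** *For Lebesgue almost every $n\times m$ game the following hold.*

*(i) A mixed equilibrium that fails (L) is unstable under every pair of shock densities.*

*(ii) Let $\mathcal E$ be any set of mixed equilibria satisfying (L), and let $\mathcal E'$ be a disjoint set of mixed equilibria having coordination pairs. For every $\delta>0$ there is a smooth shock density $f$ with $\int|f-g|<\delta$ such that, under $(f,f)$, all equilibria in $\mathcal E$ are stable and all those in $\mathcal E'$ are unstable.*

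**Proof:** The set $\mathcal S$ of pairs $(\hat A,\hat B)$ satisfying (L) is open and, by the Tarski–Seidenberg theorem, semialgebraic. Its boundary therefore has measure zero. We discard games in which some pair of supports gives a point of this boundary, and games with an equilibrium that is not regular.

Suppose that $E$ is not unstable under $(f_1,f_2)$. By Lemma 2.1 the invertible operator $M$ has only real negative eigenvalues. A small change in $\hat B$ can produce any nearby operator, in particular one with distinct negative eigenvalues. So $(\hat A,\hat B)$ lies in the closure of $\mathcal S$, and hence in $\mathcal S$. This proves (i).

For (ii), we first check that in almost every game the probability ratios of all mixed equilibrium strategies are distinct. Take supports $(K_1,K_2)$ and fix $i_0\in K_1$. By Cramer's rule,

$$y^*_j/y^*_l=\pm D(K_1,K_2\setminus\{j\})/D(K_1,K_2\setminus\{l\}),$$

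where $D(K_1,K)$ is the determinant of $(a_{it}-a_{i_0t})$ over $i\in K_1\setminus\{i_0\}$ and $t\in K$. This is an irreducible polynomial, and it involves exactly the entries of $A$ in $K_1\times K$. Different choices of $(K_1,K_2,j,l)$ thus give different nonconstant rational functions of $A$. The ratios of player 1 are similarly functions of $B$. Coincidences occur only on a null set.

For each equilibrium in $\mathcal E$ choose Laplacians as in (L). For each one in $\mathcal E'$ choose $L_1=\xi\xi^T$ and $L_2=\eta\eta^T$ from a coordination pair, so that $M(L_1,L_2)$ has the eigenvalue $a(\xi,\eta)b(\xi,\eta)>0$. Apply Lemma 3.1 to the strategies of both players in all these equilibria. The spectral conditions in Lemma 2.1 survive small perturbations and positive scaling, so $f_\theta$ works for small $\theta$. QED

To use this theorem we need a way of verifying (L). For subspaces $U,W\subset V$ of the same dimension $r$, define

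$$\operatorname{ind}(U,W)=\operatorname{sign}\big[(-1)^r\det(a|_{U\times W})\det(b|_{U\times W})\big].$$

Both determinants are taken in the same bases, so the sign does not depend on that choice. It is the index that $E$ would have if the players could deviate only along $U$ and $W$. We set it equal to $+1$ when $r=0$.

A *ladder* is a pair of ordered bases $\xi_1,\dots,\xi_d$ and $\eta_1,\dots,\eta_d$ of $V$, consisting of links, such that

$$\operatorname{ind}\big(\operatorname{span}(\xi_1,\dots,\xi_r),\operatorname{span}(\eta_1,\dots,\eta_r)\big)=+1\qquad\text{for }r=1,\dots,d.$$

The next lemma adapts the scaling argument of Fisher and Fuller (1958).

**Lemma 3.3** *An equilibrium with a ladder satisfies (L).*

**Proof:** Let $L_1=\sum_it^i\xi_i\xi_i^T$ and $L_2=\sum_jt^j\eta_j\eta_j^T$ with $t>0$. In the basis $(\xi_i)$, $M(L_1,L_2)$ has the matrix $T\alpha T\beta$, where $T=\operatorname{diag}(t,\dots,t^d)$, $\alpha_{ij}=a(\xi_i,\eta_j)$ and $\beta_{ji}=b(\xi_i,\eta_j)$.

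Let $\Delta_r$ be the product of the leading $r\times r$ minors of $\alpha$ and $\beta$, with $\Delta_0=1$. The ladder condition says that $(-1)^r\Delta_r>0$. By the Cauchy–Binet formula, the principal $r\times r$ minors of $T\alpha T\beta$ sum to $t^{r(r+1)}(\Delta_r+O(t))$.

Substitute $\lambda=t^{2r}\mu$ in the characteristic polynomial and divide by the lowest power of $t$. As $t\to0$ the result converges to $\pm\mu^{d-r}(\Delta_{r-1}\mu-\Delta_r)$. So for each $r$ there is a real eigenvalue $t^{2r}(\Delta_r/\Delta_{r-1}+o(1))$. For small $t$ these are negative and distinct. QED

## 4 Results on Random Games

We now show that in large random games nearly every equilibrium of index +1 has a ladder. The core of the argument concerns signs of minors.

Call a random matrix $X$ *left invariant* if it has full column rank almost surely and $\Omega X$ has the same law as $X$ for every orthogonal $\Omega$. For a set $I$ of rows, let $X_I$ be the minor formed from those rows and the first $|I|$ columns, with $X_\emptyset=1$. We use two elementary facts.

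(a) Write $X=UR$, where $U$ has orthonormal columns and $R$ is upper triangular with positive diagonal. Then $U$ is uniformly distributed and $\operatorname{sign}X_I=\operatorname{sign}U_I$. So these signs are almost surely nonzero, and have the same joint law as for a standard Gaussian matrix.

(b) Let $I,I'$ be disjoint sets of rows. Use the rows $I$ to clear the first $|I|$ columns of the rows $I'$, and keep the next $s\le|I'|$ columns. The resulting Schur complement $Y$ satisfies $X_{I\cup P}=\pm X_IY_P$ for $P\subset I'$ with $|P|\le s$, where the sign depends only on the index sets. Multiplying the rows $I'$ of $X$ by $\Omega$ replaces $Y$ by $\Omega Y$. So $Y$ is left invariant, even conditionally on the rows $I$.

**Lemma 4.1** *Let $X$ be left invariant of order $2\ell+1$, and fix a row $i$. For each set $P$ of $\ell$ other rows fix a sign $\tau_P$. The average $\Psi$ of $\tau_P\operatorname{sign}(X_{P\cup\{i\}}X_P)$ over these sets satisfies*

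$$\mathbb E\Psi^2\le\kappa_\ell:=\frac{\sqrt{2\ell+1}}{\ell+1}.$$

**Proof:** Consider two sets $P,P'$ with $|P\setminus P'|=j$. We claim that the expected product of the corresponding terms is at most $(j+1)^{-1/2}$ in absolute value. This is trivial if $j=0$. Otherwise, eliminate the rows $P\cap P'$. By (a) and (b), we may assume that $P,P'$ are disjoint sets of $j$ rows in a Gaussian matrix with $j+1$ columns.

Let $\nu,\nu'\in\mathbb R^{j+1}$ be unit normals to these two sets of rows, and let $\gamma$ be row $i$. Then $X_{P\cup\{i\}}/X_P=\pm\gamma\cdot\nu/\nu_{j+1}$, and similarly for $P'$. Given $\nu$ and $\nu'$, the expectation of $\operatorname{sign}[(\gamma\cdot\nu)(\gamma\cdot\nu')]$ is $\frac2\pi\arcsin(\nu\cdot\nu')$, whose absolute value is at most $|\nu\cdot\nu'|$. The two normal lines are independent and uniform, so $\mathbb E(\nu\cdot\nu')^2=1/(j+1)$. The claim follows.

Averaging over $P,P'$ and using Jensen's inequality gives

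$$(\mathbb E\Psi^2)^2\le\binom{2\ell}{\ell}^{-1}\sum_{j=0}^{\ell}\binom\ell j^2\frac1{j+1}=\frac{2\ell+1}{(\ell+1)^2}.\qquad\text{QED}$$

**Lemma 4.2** *Let $X$ be left invariant of order $N\ge3$. Prescribe an arbitrary nonrandom sign $\tau(I)$ for each set of rows, with $\tau(\emptyset)=1$, and call $I$ good if $\operatorname{sign}X_I=\tau(I)$. The probability that the set of all rows is good, but no ordering of the rows has all its initial segments good, is $O(N^{-1/2}\log^{3/2}N)$, uniformly in $\tau$.*

**Proof:** By (a) we may take $X$ Gaussian. Put $\sigma(I)=\tau(I)\operatorname{sign}X_I$. For an ordering $\pi$, let $\pi(r)$ be the row in position $r$ and $\pi[r]$ the set of the first $r$ rows. Define

$$\delta_r(\pi)=\sigma(\pi[r])\,\sigma(\pi[r-1]).$$

All initial segments are good exactly when every $\delta_r(\pi)$ equals 1. For a set $S$ of positions, let $\mu(S)$ be the average of $\prod_{r\in S}\delta_r(\pi)$ over all orderings.

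*Step 1: symmetries.* The sum $\sum_S\mu(S)$ is the average of $\prod_r(1+\delta_r(\pi))$, so it vanishes on the event in the lemma. On that event the empty set and the full set each contribute 1. The remaining terms must then sum to $-2$.

Changing the sign of column $r$ changes $\delta_r(\pi)$, and no other $\delta_{r'}(\pi)$, for every $\pi$. So the variables $\mu(S)$ are orthogonal. Also $\mu(S)^2$ is unchanged when $S$ is replaced by its complement. By Chebyshev's inequality, the probability that we seek is at most

$$\frac12\sum_{1\le|S|\le N/2}\mathbb E\mu(S)^2. \tag{4}$$

Let $\phi(S,I)$ be the average of $\prod_{r\in S}\delta_r(\pi)$ over the orderings with $\pi(S)=I$. Changing the sign of row $i$ changes the sign of $\phi(S,I)$ if $i\in I$, and leaves it unchanged otherwise. So for fixed $S$ these variables are orthogonal too. Since $\mu(S)$ is their average over $I$,

$$\sum_{|S|=s}\mathbb E\mu(S)^2\le\Gamma_s:=\binom Ns^{-1}\sum_{|S|=s}\max_I\mathbb E\phi(S,I)^2. \tag{5}$$

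*Step 2: windows.* An interval of positions $[r-\ell,r+\ell]\subset[1,N]$ is a *window of radius $\ell$* for $S$ if its intersection with $S$ is $\{r\}$. We claim that if $S$ has disjoint windows of radii $\ell_1,\dots,\ell_q$, then

$$\mathbb E\phi(S,I)^2\le\kappa_{\ell_1}\cdots\kappa_{\ell_q}. \tag{6}$$

Fix the rows in all positions outside the windows, the set of rows in each window, and the row at each centre. By Jensen's inequality it suffices to prove the bound for the average over the remaining choices. These are independent uniform permutations of the noncentral rows of each window.

Such permutations do not affect $\delta_r$ for $r$ outside the windows. By (b), the average therefore has absolute value $|\Psi_1\cdots\Psi_q|$. Here $\Psi_t$ has the form in Lemma 4.1, for the square Schur complement $Y_t$ of the rows in window $t$ after all earlier rows are eliminated.

Multiply the rows in window $t$ by an orthogonal matrix $\Omega_t$. This replaces $Y_t$ by $\Omega_tY_t$. It does not affect earlier windows. Nor does it affect later ones, whose Schur complements depend on these rows only through their span. Take the $\Omega_t$ independent and uniform, which preserves the law of $X$. Conditionally on the original matrix, the $\Omega_tY_t$ are independent and left invariant, and Lemma 4.1 gives (6).

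*Step 3: summation.* We bound $\Gamma_s$ in two ways.

Choose $S$ uniformly among sets of size $s$, and choose $r$ uniformly in $S$. Let $\ell\ge0$ be the radius of the largest window centred at $r$. A union bound gives $\Pr(\ell+1\le y)\le4ys/N$ for all $y>0$. Hence $\mathbb E(\ell+1)^{-1/2}\le4\sqrt{s/N}$. Since $\kappa_\ell\le\sqrt{2/(\ell+1)}$, (6) yields

$$\Gamma_s\le6\sqrt{s/N}. \tag{7}$$

Next, split the positions into $\lfloor N/3\rfloor$ consecutive triples, ignoring any remainder. Let $q(S)$ count the triples that are windows for $S$. Suppose that each position belongs to $S$ independently with probability $p=s/N\le1/2$. Then the triples are windows independently, each with probability at least $p/4$. As $\kappa_1<1$, we get $\mathbb E\kappa_1^{q(S)}\le e^{-cs}$ for an absolute $c>0$. By Stirling's formula, the event $|S|=s$ has probability at least a constant times $s^{-1/2}$. Conditioning on it gives

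$$\Gamma_s=O(\sqrt s\,e^{-cs}). \tag{8}$$

In (4) and (5), use (7) for $s\le(2/c)\log N$ and (8) for larger $s$. QED

Lemma 4.2 requires a large set of orthogonal directions that can be introduced in any order. A basis of links is not orthogonal. The next proof obtains such sets from player 2 for most of the ladder, and an approximately orthogonal set from player 1 for its top.

**Theorem 4.3** *Let $\hat A,\hat B$ be independent left invariant random operators on $V=\mathbb R_0^k$. The index is +1 with probability $1/2$. The probability that the index is +1 and there is no ladder is at most $c_0k^{-1/5}$, where $c_0$ is an absolute constant.*

**Proof:** We may assume that $k$ is large.

*Two reference sequences.* For player 1 let $U_r$ be the span of $e_2-e_1,\dots,e_{r+1}-e_1$. Let $u_1,\dots,u_d$ be an orthonormal basis whose first $r$ vectors span $U_r$ for each $r$.

For player 2, put the $k$ strategies in a queue as singleton blocks. At each step remove the first two blocks and put their union at the back. If step $r$ merges $P$ and $P'$, let $h_r$ be the unit vector proportional to $\mathbf 1_P/|P|-\mathbf 1_{P'}/|P'|$. The $h_r$ are orthonormal. The span $W_r$ of the first $r$ of them consists of the vectors that sum to zero on each current block. Modulo $W_{r-1}$, the vector $h_r$ is a multiple of a link between $P$ and $P'$.

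After step $r$ there are $k-r$ blocks. The next $\lfloor(k-r)/2\rfloor$ steps merge disjoint pairs of these blocks. They can therefore be performed in any order, and each still adds one link.

Let $\epsilon_r=\operatorname{ind}(U_r,W_r)$. Composing $\hat A$ on the left with the reflection $u_r\mapsto-u_r$ changes exactly the signs $\epsilon_r,\dots,\epsilon_d$. So $\epsilon_1,\dots,\epsilon_d$ are independent fair signs. The last is the index, which proves the first assertion.

*Division into stages.* Let $J$ be the largest integer with $(2/3)^Jk\ge\sqrt k$. Put $t_j=k-\lceil(2/3)^jk\rceil$ and $\ell=\lceil\log_2k\rceil$. Except with probability at most $J/k$, for every $1\le j\le J$ there is an $r_j\in[t_j,t_j+\ell)$ with $\epsilon_{r_j}=+1$. Put $r_0=0$.

It suffices to connect each pair $(U_{r_{j-1}},W_{r_{j-1}})$ to the next, and the last pair to $(V,V)$, through pairs of index +1, adding one link for each player at each step. There are $O(\log^3k)$ possible choices of endpoints in total. We show that for each fixed choice, the probability that both endpoints have index +1 but cannot be connected is $O(k^{-1/4}\log^{3/2}k)$. A union bound then completes the proof.

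*The first $J$ stages.* Fix possible values $r,r'$ of $r_{j-1},r_j$. Up to errors $O(\log k)$, $k-r$ equals $(2/3)^{j-1}k$ and $N=r'-r$ is one third of this. Hence $\sqrt k/3\le N\le(k-r)/2$, and the merges $r+1,\dots,r'$ can be reordered freely.

The matrix with entries $h_i\cdot\hat Bu_l$ is left invariant. Condition on its first $r$ rows and on $\hat A$. Let $X$ be the square Schur complement of rows $r+1,\dots,r'$, which is left invariant by (b). For each set $I$ of these rows,

$$\operatorname{ind}\big(U_{r+|I|},\,W_r+\operatorname{span}(h_i:i\in I)\big)=\tau(I)\operatorname{sign}X_I,$$

where $\tau$ is determined by the conditioning and $\tau(\emptyset)=\epsilon_r$. When $\epsilon_r=+1$, Lemma 4.2 gives the required bound.

*The last stage.* Fix a possible value $r$ of $r_J$. Then $N=d-r$ lies between $\sqrt k/2$ and $2\sqrt k$. We now keep the order of player 2, and reorder the remaining links $e_i-e_1$, $i>r+1$, of player 1.

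Modulo $U_r$ these links equal

$$z_i=e_i-\frac1{r+1}\sum_{l\le r+1}e_l.$$

The $z_i$ are orthogonal to $U_r$ and have Gram matrix $\Sigma=\mathrm{Id}+\mathbf 1\mathbf 1^T/(r+1)$. Condition on $\hat B$ and on the first $r$ rows of the matrix with entries $u_i\cdot\hat Ah_l$. The Schur complement with rows indexed by the $z_i$ is $\Sigma^{1/2}X$, where $X$ is left invariant. As before, the indices of the intermediate pairs are prescribed signs times the signs of its minors. By the decomposition in (a), we may take $X$ Gaussian.

Let $\theta=N/(r+1)$. The relative entropy of $\Sigma^{1/2}X$ with respect to $X$ is

$$\tfrac N2\big(\theta-\log(1+\theta)\big)\le N\theta^2/4.$$

By Pinsker's inequality, the total variation distance between their laws is at most $N^{3/2}/(r+1)=O(k^{-1/4})$. We may thus replace $\Sigma^{1/2}X$ by $X$ at this cost, and Lemma 4.2 applies again. QED

A *Gaussian game* is one in which all entries of $A$ and $B$ are independent standard normal variables. We can now prove the main result.

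**Theorem 4.4** *Let $2\le k\le\min(n,m)$. Condition an $n\times m$ Gaussian game on having an equilibrium $E$ with a given pair of supports of size $k$.*

*(i) With probability $1/2$, $E$ has index −1 and is unstable under every pair of shock densities.*

*(ii) With probability at least $1/2-c_1k^{-1/5}$, $E$ has index +1, satisfies (L) and has a coordination pair. It is then, for every $\delta>0$, stable under $(f,f)$ and unstable under $(f',f')$ for some smooth shock densities $f,f'$ within $L^1$ distance $\delta$ of $g$.*

*The constant $c_1$ is absolute.*

**Proof:** The conditioning event is the intersection of an event about $A$ and an event about $B$, so the two matrices remain independent.

Multiply the $k\times k$ support submatrix of $A$ on the left by an orthogonal matrix that fixes $\mathbf 1$. This preserves the Gaussian law. It also preserves the vector $y^*$ that makes player 1 indifferent, her payoff against $y^*$, and the payoffs of her unused strategies. So it preserves the conditioning event, and $\hat A$ is conditionally left invariant. The same holds for $\hat B$. Thus Theorem 4.3 applies.

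Take $\lfloor k/2\rfloor$ links $\xi$ with disjoint supports, and one link $\eta$. By reflecting in each $\xi$ we see that the signs of $a(\xi,\eta)b(\xi,\eta)$ are independent and fair. A coordination pair is therefore absent with probability at most $2^{-\lfloor k/2\rfloor}$. The conditional law of the game is absolutely continuous, so Lemma 3.3 and Theorem 3.2 finish the proof. QED

The picture is quite different when the densities do not depend on the game. The following bound comes from comparing two standard changes of variables. See Reddy (2016) for related work on real spectra of rotation invariant matrices.

**Proposition 4.5** *In the setting of Theorem 4.4, fix $f_1$ and $f_2$. Then $E$ is unstable with probability at least $1-2^{1-k}$.*

**Proof:** By Lemma 2.1 it suffices to bound the probability that all eigenvalues of

$$Z=-\hat BL_{f_1}(x^*)\hat AL_{f_2}(y^*)$$

are real and positive. The rotations of $B$ in the last proof fix $x^*$, $y^*$ and $A$, so $Z$ is left invariant. It has a density, because $(\hat B,x^*)$ has a joint density and is independent of $A$. After conjugating by an independent uniform orthogonal matrix, which preserves the spectrum, we may assume that this density $\varphi$ is invariant on both sides.

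Let $R$ range over upper triangular matrices with diagonal $r_1,\dots,r_d$, and let $v$ be the volume of the orthogonal group. The Jacobian of the decomposition $\Omega R$ (Muirhead, 1982, Chapter 2) gives

$$1=v\int_{r_1,\dots,r_d>0}\varphi(R)\prod_ir_i^{d-i}\,dR.$$

The Jacobian of the real Schur decomposition $\Omega R\Omega^T$ (Edelman, 1997) gives the probability in question as

$$2^{-d}v\int_{r_1>\dots>r_d>0}\varphi(R)\prod_{i<j}(r_i-r_j)\,dR,$$

since the columns of $\Omega$ are determined up to sign. On this domain $\prod_{i<j}(r_i-r_j)\le\prod_ir_i^{d-i}$, so the probability is at most $2^{-d}$. QED

**Corollary 4.6** *In an $n\times n$ Gaussian game let $\mathcal N$ be the number of equilibria, and let $\mathcal N^*$ be the number of mixed equilibria that are stable under some pair of shock densities. Then*

$$\mathbb E\mathcal N^*/\mathbb E\mathcal N=\tfrac12-O(n^{-1/5}).$$

*Almost surely, one density depending on the game stabilises all $\mathcal N^*$ of them. For densities fixed in advance, the expected number of stable equilibria is at most $e^{-cn}\,\mathbb E\mathcal N$ for large $n$, with $c>0$ absolute.*

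**Proof:** McLennan and Berg (2005) show that $\mathbb E\mathcal N=\exp((\beta+o(1))n)$ with $\beta\approx0.2816$. For a small enough constant $\gamma>0$, at most $e^{n/10}$ pairs of supports have size below $\gamma n$. Their contribution to $\mathbb E\mathcal N$ is an exponentially small share. Apply Theorem 4.4 and Proposition 4.5 to the other supports. Simultaneous stabilisation follows from Theorem 3.2. QED

## 5 Payoff Shocks versus Control Costs

Theorem 4.4 is necessarily an asymptotic statement, as the exceptional event has positive probability for every $k\ge3$. To see this, note that if $L_1,L_2$ put weights $w_\xi,w'_\eta$ on the links, then

$$\operatorname{tr}M(L_1,L_2)=\sum_{\xi,\eta}w_\xi w'_\eta\,a(\xi,\eta)b(\xi,\eta). \tag{9}$$

When every pair of links is a coordination pair, the trace is positive for all shock densities. The equilibrium is then unstable by Lemma 2.1, whatever its index.

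**Proposition 5.1** *For every $k\ge3$ there is a nonempty open set of $k\times k$ games with a completely mixed equilibrium of index +1 that is unstable under every pair of shock densities.*

**Proof:** Let $\Pi$ be the orthogonal projection onto $V$. Choose $p\in V$ with distinct coordinates, and a unit vector $q\in V$ orthogonal to $p$. Let $A=pp^T+\delta\Pi$, and let $B$ be either $A$ or $A-2\delta qq^T$. For small $\delta>0$, every pair of links is a coordination pair. The uniform profile is a regular equilibrium, and the two choices of $B$ give it opposite indices. All these properties persist in nearby games. QED

These examples are supermodular, and their instability is in keeping with Echenique and Edlin (2004). But the same obstruction can affect the only equilibrium of a game. Let

$$A=\begin{pmatrix}3&2&0\\0&3&2\\2&0&3\end{pmatrix},\qquad B=\begin{pmatrix}2&0&3\\3&2&0\\0&3&2\end{pmatrix}.$$

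In an equilibrium with $y_3=0$, row 3 is worse than row 1, so $x_3=0$. Column 1 is then worse than column 2, so $y=e_2$ and $x=e_2$. But the best reply to row 2 is column 3, a contradiction. By cyclic symmetry $y$ must be completely mixed, and it follows that the uniform profile is the unique equilibrium.

Its index is +1. On pairs of links, $(a,b)$ takes only the values $\pm(4,1)$, $\pm(1,4)$ and $\pm(5,5)$. By (9), no shock densities make it stable.

Control costs do make it stable. The vectors $\xi=(1,-1,0)$ and $\eta=(1,-2,1)$ give $a(\xi,\eta)=3$ and $b(\xi,\eta)=-3$. The proof of Lemma 3.3 does not use the fact that the basis vectors are links. Extending $\xi$ and $\eta$ to bases, it therefore yields positive definite $Q_1,Q_2$ on $V$ for which $Q_1\hat AQ_2\hat B$ has distinct negative eigenvalues. Take the perturbation functions

$$v_s(x)=-\tfrac12(x-x^*)\cdot Q_s^{-1}(x-x^*)+\delta\sum_i\log x_i,\qquad s=1,2,$$

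where $x^*$ is uniform and $\delta>0$ is small. The uniform profile is a rest point of the resulting dynamics for every $\varepsilon$. By the linearisation in Hofbauer and Hopkins (2005, Section 4), all eigenvalues there have real part $-1$.

The two models of perturbation thus give different answers about which equilibria can be stable. Theorem 4.4 shows that, in Gaussian games with large supports, such examples are rare.

## 6 Relation to Other Results

The closest work is Ellison and Fudenberg (2000). The question studied here is theirs, as is the observation that the shape of the shock distribution can decide stability. In their case, $k=3$, (L) is equivalent to the existence of a ladder, by (9) and the determinant. For larger $k$ we use ladders only as a sufficient condition. Theorem 4.4 gives the limit, for Gaussian payoffs and growing support, of the kind of proportion that they estimated by simulation.

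Sandholm (2007) shows that a broad enough class of perturbations can stabilise mixed equilibria quite generally. Here the class is narrow. Shocks are independent and identically distributed, and their distribution changes only by a scale factor as the noise vanishes.

The index has long been linked to learning. Demichelis and Ritzberger (2003) show that, in generic games, index +1 is necessary for asymptotic stability under a wide class of dynamics. Hofbauer (2003) stated that in generic two player games it is also sufficient for stability under some myopic adjustment dynamic, and Du (2026) proves this for symmetric games. In that approach the dynamic may be designed freely, subject to an improvement condition. Our results show how much of the conclusion survives in a specific behavioural model: it fails on open sets, but holds with probability tending to one in Gaussian games. Govindan, Laraki and Pahl (2023) give a strategic characterisation of the same equilibria.

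Other recent work varies a regulariser or a metric. So and Ma (2025) study stability for all regularisers with many players. Mahesh et al. (2026) study equilibrium selection through the choice of a positive definite metric. Neither is subject to the Laplacian restriction that payoff shocks impose.

## 7 Conclusions

For i.i.d. payoff shocks, how typical instability is depends on the order in which the game and the distribution are chosen. If the distribution is fixed first, an equilibrium of a Gaussian game with large support is almost never stable. If it may depend on the game, asymptotically half of such equilibria are stable, which is the most that the index permits.

For nearly all equilibria of index +1 with large support, both stability and instability occur arbitrarily close to the logit model. Densities that are close in total variation give uniformly close choice probabilities. So a good fit of the logit rule to choice frequencies does not, by itself, determine local stability.

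These conclusions are local, and we give no lower bound on basins of attraction or on how small the noise must be. The stabilising densities that we construct have narrow peaks, and we do not know what share of equilibria can be stabilised by unimodal or log-concave densities. The probability estimates use rotation invariance and independence between the players' payoffs. Whether the limit one half holds for other payoff distributions remains open.
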